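# Resolution and time limits for manifold learning via quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Sarovar recover geodesics by propagating wave packets with an $N\times N$ matrix indexed by samples of a manifold. We determine how well this can be done when the unitary propagator and the initial states are arbitrary, on any smooth closed manifold of dimension $\nu\ge2$. Over a fixed time interval, the least error in the expected position, uniformly over geodesics, has order $N^{-2/(2\nu-1)}$. A suitably weighted graph Laplacian attains it on random samples. For surfaces this is $N^{-2/3}$, against the known guarantee $N^{-1/35}$. Keeping both this error and the mean-square spread below $h$ until time $T$ takes $h^{-(\nu-1/2)}e^{\kappa T}$ optimally placed samples, where $\kappa$ is the topological entropy of the geodesic flow. This count holds up to a factor $C_\eta e^{\eta T}$, for every $\eta>0$ and all $h$ small in terms of $\eta$. Our constructions are extremal examples, and we make no claim about their computational cost.

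---

Waves of short wavelength travel along rays, and Kumar and Sarovar [1] turned this fact into a method of data analysis. From $N$ samples of a $\nu$-dimensional manifold they build a graph Laplacian $L$. They apply $e^{it\sqrt L}$ to a sampled coherent state and read off a point on a geodesic from the expected position.

The underlying guarantee is due to Kumar [2] and is also used in [3]. It says that expectations of smooth functions of position are correct to $O(h)$ with high probability. It requires $N\gg h^{-(19\nu/2+16)}$ and a time below the injectivity radius. In their discussion, the authors of [1] ask for other constructions of the propagator.

In this paper we determine how much any other construction can gain, in accuracy and in propagation time. The main ingredients are (i) an inequality that limits how many points can be approximate joint eigenvalues of noncommuting matrices, (ii) Yomdin's reparametrization theory, which connects this count to entropy at all small scales, and (iii) finite quantum clocks placed along geodesics.

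We state the limits in Sec. I, describe the propagators that attain them in Sec. II, and treat model manifolds in Sec. III. Earlier work is discussed in Sec. IV. Complete proofs are in the Supplementary Information (SI).

## I. Quantum dynamics on a sample

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $\nu\ge2$. Its unit tangent bundle $Z\subset\mathbb R^{2n}$ has dimension $d=2\nu-1$. We write $\Phi^t$ for the geodesic flow on $Z$, $\kappa$ for its topological entropy, and $\gamma_\zeta(t)\in\mathbb R^n$ for the geodesic with initial data $\zeta=(x,p)\in Z$.

A dataset is a set $V=\{v_1,\dots,v_N\}\subset\mathcal M$. It is a *random sample* if its points are drawn independently from a fixed continuous positive density $\mathsf p$. *With high probability* means with probability at least $1-C\exp(-N^c)$.

A *propagator* is any family of invertible $N\times N$ matrices $U_t$ with $U_0=I$. It is *$K$-bounded* if $\|U_t\|,\|U_t^{-1}\|\le K$ for all $t$. A *graph propagator* is one of the form $e^{it\sqrt L}$, where $L$ is real and symmetric, with zero row sums and negative off-diagonal entries. Such an $L$ is the Laplacian of a positively weighted graph on $V$, and the propagator is unitary.

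A state $\psi\in\mathbb C^N\setminus\{0\}$ gives probabilities $q_\ell(t)=|(U_t\psi)_\ell|^2/\|U_t\psi\|^2$. Its *bias* and *spread* relative to $\zeta$ are

$$
B(t)=\Big|\sum_\ell q_\ell(t)v_\ell-\gamma_\zeta(t)\Big|,\qquad S(t)=\sum_\ell q_\ell(t)\,|v_\ell-\gamma_\zeta(t)|^2 .
$$

The propagator is *$(h,T)$-faithful* if every $\zeta\in Z$ has a state with $B(t)\le h$ and $S(t)\le h$ for all $t\in[0,T]$.

Up to constants, these are the bounds that the quantum-classical correspondence of [1, Theorem 2] provides for position observables. An $O(h)$ error for the coordinate functions and for $|v|^2$ gives $B,S=O(h)$. Conversely, by Taylor's theorem, $B,S=O(h)$ gives an $O(h)$ error for every $C^2$ function.

### A. Resolution at fixed time

**Theorem 1.** *Fix $T>0$, $K\ge1$ and $0<\tau<\operatorname{inj}(\mathcal M)$. There are constants $c,C>0$ with the following properties.*

*(a) Take any dataset and any $K$-bounded propagator. The set of $\zeta$ that have a state with $S(0),S(\tau)\le h$ has Liouville probability at most $CNh^{\nu-1/2}$. If every $\zeta$ has a state with $S\le h$ on $[0,T]$, or if every $\zeta$ has a state with $B\le h$ on $[0,T]$, then*
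$$h\ge cN^{-2/(2\nu-1)}.$$

*(b) With high probability, a random sample carries a $(CN^{-2/(2\nu-1)},T)$-faithful graph propagator. Given $\nu$ and a $C^4$ bound for the nearest-point projection on a tube of known radius about $\mathcal M$, the graph can be chosen from $V$ alone, and the state from $V$ and $\zeta$.*

*Proof:* see SI, Secs. II.A and II.E.

The optimal packets thus have width $N^{-1/(2\nu-1)}$. Each sample accounts for one cell of that size in $Z$.

### B. The time horizon

Let $\mathcal N(h,T)$ be the least size of a dataset that carries an $(h,T)$-faithful unitary propagator.

**Theorem 2.** *For every $\eta>0$ there are $C,h_0>0$ such that, for all $0<h\le h_0$ and $T\ge1$,*

$$
C^{-1}h^{-(\nu-1/2)}e^{(\kappa-\eta)T}\le\mathcal N(h,T)\le C\,h^{-(\nu-1/2)}e^{(\kappa+\eta)T}.
$$

*The lower bound uses only the condition on the spread. The upper bound is attained by a graph propagator. A random sample carries an $(h,T)$-faithful graph propagator with high probability if $N\ge Ch^{-(3\nu-1)/2}e^{(\kappa+\eta)T}$.*

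*Proof:* see SI, Secs. II.C–II.E.

Taking logarithms and letting $\eta\to0$ gives the horizon with its exact constant.

**Corollary.** *Suppose $\kappa>0$, $h_N\to0$ and $h_N=N^{-o(1)}$. Let $T_N$ be the supremum of the times $T$ for which a random sample carries an $(h_N,T)$-faithful unitary propagator. Then $T_N/\log N\to1/\kappa$ in probability.*

The propagator of [1] has the form $D^{-1/2}U_tD^{1/2}$, with $U_t$ unitary and $D$ the diagonal degree matrix. Passing to $U_t$ and the state $D^{1/2}\psi$ changes each $q_\ell$ by a factor of at most $\max D_{\ell\ell}/\min D_{\ell\ell}$. The lower bound in Theorem 2 therefore applies to it, with $h$ multiplied by this ratio.

### C. The role of noncommutativity

Position observables at different times do not commute, so a state can reveal any one point of a geodesic without revealing all of them. A count of distinguishable geodesics is therefore not yet a count of orthogonal states. The following inequality bridges the gap, with no loss in the number of observables.

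**Proposition 1.** *Let $X_1,\dots,X_m$ be Hermitian $N\times N$ matrices, and put $Q_x=\sum_j(X_j-x_j)^2$ for $x\in\mathbb R^m$. For every finite measure $\mu$ on $\mathbb R^m$ and every $\beta>0$,*

$$
\int e^{-2\beta Q_x}\,d\mu(x)\preceq\Gamma I,\qquad \Gamma=\sup_{x\in\operatorname{supp}\mu}\int e^{-\beta|x-x'|^2}\,d\mu(x').
$$

*In particular,*

$$
N\,\Gamma\ge\int e^{-2\beta\lambda_{\min}(Q_x)}\,d\mu(x).\tag{1}
$$

*Proof:* see SI, Sec. II.B.

For example, suppose $k\ge2$ points are at mutual distances at least $\varrho$, and each has $\lambda_{\min}(Q_x)\le\theta$. Counting measure and $\beta=\varrho^{-2}\log k$ give $N\ge\frac12k^{1-2\theta/\varrho^2}$. The factor $2$ in the exponent is optimal. The vertices of a regular simplex have squared distance less than $\varrho^2/2$ from their centroid, so $N=1$ suffices at $\theta=\varrho^2/2$.

## II. Propagators that attain the limits

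### A. Clocks along geodesics

The upper bounds in Theorems 1 and 2 come from one construction. Take a grid of geodesics of mesh $\delta\asymp\sqrt h$, and place sites along each at spacing $\delta$. A clock Hamiltonian translates a packet a few sites wide along each geodesic without dispersion.

Superposing packets on neighboring geodesics cancels the first-order error in the mean. Each site is then replaced by a combination of nearby samples whose barycenter is correct to $O(\delta^2)$. For long times, the grid is laid out in Yomdin charts.

### B. Coherent states below the sample spacing

At fixed time, the optimal spread is also nearly attained by the coherent states of [1], evolving under the true half-wave group.

**Proposition 2.** *Fix $T>0$ and $0<b<2/(2\nu-1)$, and let $h=N^{-b}$. There are $K,C$ such that, with high probability, a random sample carries a $K$-bounded one-parameter group with the following property. For every $\zeta=(x,p)\in Z$, the state with entries*
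$$\exp\big(i\langle v_\ell-x,p\rangle/h-|v_\ell-x|^2/2h\big)$$
*has $S\le Ch$ on $[0,T]$.*

*Proof:* see SI, Sec. II.F.

Since $2/(2\nu-1)>1/\nu$, the wavelength may be far smaller than the distance between samples. This is possible because the states occupy a thin spectral shell, of dimension about $h^{-(\nu-1/2)}$. By Theorem 1(a), the proposition fails for every $b>2/(2\nu-1)$.

## III. Illustrations

When $\kappa=0$, Theorem 2 says only that the cost is subexponential in $T$. In the first two examples below we find its exact order.

### A. 2-sphere

**Proposition 3.** *Suppose all geodesics of $\mathcal M$ are closed. With high probability, a random sample carries a $(CN^{-2/(2\nu-1)},\infty)$-faithful graph propagator. Conversely, if $\nu=2$ and $\mathcal N(h,\infty)<\infty$ for every $h>0$, then all geodesics of $\mathcal M$ are closed.*

*Proof:* see SI, Sec. II.G.

On the sphere studied in [1], the optimal error is thus of order $N^{-2/3}$, and it can be maintained forever.

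### B. Flat torus

**Proposition 4.** *Let $\mathcal M\subset\mathbb C^\nu$ be the product of $\nu$ unit circles. For small $h$ and $1\le T\le e^{1/h}$,*
$$\mathcal N(h,T)\asymp h^{-(\nu-1/2)}\,T^{\nu-1}.$$

*Proof:* see SI, Sec. II.G.

### C. Hyperbolic surfaces

A closed surface of curvature $-1$ has $\kappa=1$. An isotropic coherent state of wavelength $\hbar$ is stretched to unit size at the Ehrenfest time $\frac12\log(1/\hbar)$. This is $\frac14\log N$ when $\hbar$ equals the sample spacing. By the Corollary, the best unitary propagator lasts asymptotically four times as long.

## IV. Discussion and Related Work

The relation $h\gg\sqrt\epsilon$ in [1–3] ties the wavelength to the bandwidth $\sqrt\epsilon$ of a particular kernel construction. We know of no earlier lower bound for this problem that allows arbitrary propagators and states.

Logarithmic time scales in quantum chaos go back to Berman and Zaslavsky [4]. Benatti et al. [5] relate them to dynamical entropy for given sequences of finite-dimensional quantizations. Lewis et al. [6] prove that chaotic trajectories are exponentially costly to produce in amplitude encoding.

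Closest in spirit is the work of Hauser and Hölz [7]. They use measure-theoretic and approximation entropy to bound from below the dimension of the function spaces used in dynamic mode decomposition. Entropy also governs classical data rates for state estimation [8]. Theorem 2 assumes no particular encoding, and it identifies the power of $h$ and the exponential rate together.

Several of our tools come from elsewhere. The operator $Q_x$ defines the quadratic pseudospectrum [9]. Proposition 1 plays the role that Nayak's bound [10] plays for independent bits, and its proof uses Gaussian measurements in the manner of Arthurs and Kelly [11]. The clocks are variants of those in [12–14]. Lemma 1 is Yomdin's iteration [15], written in the form we need. Proposition 2 follows Landau's principle [16] that the sampling density is set by the measure of the spectrum.

Our lower bounds concern expectation values. They do not address the later step in [1] that rounds the mean to a sample, or the readout by the maximum of $q_\ell$. We have not determined the optimal error on random samples when $T$ and $\log(1/h)$ are both of order $\log N$. The growth of $\mathcal N(h,T)$ on the torus of revolution used in [1] also remains open.

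---

# Supplementary Information

## I. Notation

Constants may depend on $\mathcal M$, $\mathsf p$ and the parameters fixed in the statement being proved. They depend on $T$ only where $T$ is fixed.

| Symbol | Meaning |
|---|---|
| $d$ | $\dim Z=2\nu-1$ |
| $\lVert F\rVert_r$ | $\max_{1\le s\le r}\sup\lVert D^sF\rVert$ |
| $d_T(\zeta,\zeta')$ | $\max_{0\le t\le T}\lvert\Phi^t\zeta-\Phi^t\zeta'\rvert$ |
| $\mathcal B_T(\zeta,\delta)$ | closed ball in $Z$ for the metric $d_T$ |

For $0<\tau<\operatorname{inj}(\mathcal M)$, the map $\zeta\mapsto(\gamma_\zeta(0),\gamma_\zeta(\tau))$ is a smooth embedding of the compact manifold $Z$. Hence

$$
|\zeta-\zeta'|\le C\big(|\gamma_\zeta(0)-\gamma_{\zeta'}(0)|+|\gamma_\zeta(\tau)-\gamma_{\zeta'}(\tau)|\big).\tag{2}
$$

## II. Theoretical proofs

### A. Proof of Theorem 1(a)

Suppose a unit vector $\psi$ has $S(0),S(\tau)\le h$. Put $A=4K^2$. Let $\Pi_0$ and $\Pi_1$ be the coordinate projections onto the samples within $A\sqrt h$ of $\gamma_\zeta(0)$ and $\gamma_\zeta(\tau)$ respectively.

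Chebyshev's inequality gives $\|(I-\Pi_0)\psi\|\le1/A$ and $\|(I-\Pi_1)U_\tau\psi\|\le K/A$. Therefore
$$\|\Pi_1U_\tau\Pi_0\psi\|\ge\frac1K-\frac{2K}A=\frac1{2K},$$
and so $\|\Pi_1U_\tau\Pi_0\|_{\rm HS}^2\ge1/(4K^2)$.

Integrate this over the admissible $\zeta$. By (2), a given entry of $U_\tau$ contributes only on a set of Liouville probability at most $Ch^{d/2}$. Since $\|U_\tau\|_{\rm HS}^2\le K^2N$, the admissible set has probability at most $CNh^{d/2}$. Applying this with some $\tau\le T$ proves the assertion about the spread.

For the bias, let $x_0$ be a point of $\mathcal M$ farthest from the origin. Let $n_x$ be the component of the vector $x$ normal to $\mathcal M$ at $x$. Then $n_{x_0}=x_0$, and $|v|\le|x_0|$ gives $|v-x_0|^2\le2\langle x_0-v,x_0\rangle$ for all $v\in\mathcal M$.

By Taylor's theorem, the quotient $\langle x-v,n_x\rangle/|x-v|^2$ extends continuously to the compact space obtained from $\mathcal M\times\mathcal M$ by replacing the diagonal with $Z$. Its values on $Z$ are given by the second fundamental form. The quotient is at least $1/2$ when $x=x_0$. It is therefore at least $1/4$ for all $v$ when $x$ lies in some neighborhood $O$ of $x_0$.

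Averaging over $v$ with the weights $q_\ell$ gives $S(t)\le4|x_0|B(t)$ whenever $\gamma_\zeta(t)\in O$. For a small fixed $\tau\le T$, the set of $\zeta$ with $\gamma_\zeta(0),\gamma_\zeta(\tau)\in O$ has positive Liouville probability. The first part now gives $Nh^{d/2}\ge c$. ∎

### B. Proof of Proposition 1

Fix an integer $k\ge1$. Put $b=\beta/k$ and $g(y)=(4b/\pi)^{1/4}e^{-2by^2}$, so that

$$
\int_{\mathbb R}g(y-a)g(y-a')\,dy=e^{-b(a-a')^2}.\tag{3}
$$

Let $j(1),\dots,j(km)$ run $k$ times through $1,\dots,m$. For $y\in\mathbb R^{km}$, define
$$\mathcal K(y)=g(y_{km}-X_{j(km)})\cdots g(y_1-X_{j(1)}),\qquad e_x(y)=\prod_ig(y_i-x_{j(i)}).$$
Integrating one variable at a time, with (3) and the spectral theorem, gives
$$\int\mathcal K^*\mathcal K\,dy=I,\qquad\int e_xe_{x'}\,dy=e^{-\beta|x-x'|^2},$$
$$\int e_x\mathcal K\,dy=\big(e^{-b(X_m-x_m)^2}\cdots e^{-b(X_1-x_1)^2}\big)^k=:A_k(x).$$

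Define $\mathcal T:L^2(\mathbb R^{km})\to L^2(\mu)$ by $\mathcal TF(x)=\int e_xF\,dy$. The operator $\mathcal T\mathcal T^*$ has kernel $e^{-\beta|x-x'|^2}$, so $\|\mathcal T\|^2\le\Gamma$ by Schur's test. For $u\in\mathbb C^N$, apply $\mathcal T$ to each coordinate of $\mathcal K(\cdot)u$ to obtain
$$\int\|A_k(x)u\|^2\,d\mu(x)\le\Gamma\|u\|^2.$$

The Lie product formula gives $A_k(x)\to e^{-\beta Q_x}$ as $k\to\infty$. Fatou's lemma yields the operator inequality, and its trace yields (1). ∎

### C. Charts and measures adapted to the flow

We use two published results.

*Yomdin–Gromov lemma* [15, 17]. For all $k,m,r$ there is a constant $Y$ with the following property. Let $F:[0,1]^k\to\mathbb R^m$ be $C^r$ with $\sup\|D^rF\|\le1$. Then $\{|F|\le1\}$ is covered by the images of at most $Y$ maps $\theta:[0,1]^k\to[0,1]^k$ with $\|\theta\|_r\le\frac12$ and $\|F\circ\theta\|_r\le1$. (The usual bound $\|\theta\|_r\le1$ becomes $\frac12$ after one subdivision.)

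*Kozlovski's formula* [18]. A $C^\infty$ self-map $f$ of a compact Riemannian manifold has topological entropy
$$\lim_{m\to\infty}\frac1m\log\int\|(Df^m)^\wedge\|\,d\mathrm{vol},$$
where $\wedge$ denotes the induced map on the full exterior algebra.

**Lemma 1.** *Given $\eta>0$ and $1\le k\le d$, there are $r\ge2$ and $\delta_0,C>0$ such that the following holds for all $\delta\le\delta_0$, $T\ge0$ and $\zeta\in Z$. If $\sigma:[0,1]^k\to Z$ has $\|\sigma\|_r\le\delta$, then $\sigma^{-1}\mathcal B_T(\zeta,\delta)$ is covered by the images of at most $e^{\eta T}$ self-maps $\theta$ of the cube with*
$$\|\Phi^t\circ\sigma\circ\theta\|_2\le C\delta\qquad(0\le t\le T).$$

*Proof.* Extend the geodesic vector field to a compactly supported smooth field on $\mathbb R^{2n}$. Then $\|D\Phi^t\|\le e^{\Lambda t}$ for some $\Lambda>0$. Choose $r\ge2$ with $k\Lambda/r\le\eta/2$.

For a time step $t_0$ chosen below, put $\zeta_j=\Phi^{jt_0}\zeta$ and
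$$f_j(y)=\frac{\Phi^{t_0}(\zeta_j+\delta y)-\zeta_{j+1}}\delta,\qquad F_j=\frac{\Phi^{jt_0}\circ\sigma-\zeta_j}\delta.$$
Thus $F_{j+1}=f_j\circ F_j$. The derivative $D^sf_j$ carries a factor $\delta^{s-1}$, so $\|f_j\|_r\le e^{\Lambda t_0}$ once $\delta_0\le1$ is small in terms of $r$ and $t_0$.

We construct inductively at most $e^{\eta jt_0}$ maps $\theta$ whose images cover $\sigma^{-1}\mathcal B_{jt_0}(\zeta,\delta)$ and which satisfy
$$\|F_j\circ\theta\|_r\le1,\qquad\|F_i\circ\theta\|_2\le1\quad(i\le j).$$
For $j=0$, take the identity.

Given $\theta$ at stage $j$, the chain rule gives $\|D^r(F_{j+1}\circ\theta)\|\le Ae^{\Lambda t_0}$, where $A=A(r)\ge1$. Cut the cube into $\lceil(Ae^{\Lambda t_0})^{1/r}\rceil^k$ equal cubes, rescale each, and apply the Yomdin–Gromov lemma. This covers $\{|F_{j+1}\circ\theta|\le1\}$ by maps $\theta'$ with $\|\theta'\|_r\le\frac12$ and $\|F_{j+1}\circ\theta\circ\theta'\|_r\le1$.

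Their number is at most $2^kY(Ae^{\Lambda t_0})^{k/r}$, which is at most $e^{\eta t_0}$ if $t_0$ is large. Composition with $\theta'$ preserves the bounds $\|F_i\circ\theta\|_2\le1$, since $\frac14+\frac12\le1$. The maps $\theta\circ\theta'$ complete the induction step.

Finally, take $j=\lfloor T/t_0\rfloor$ and compose with $\Phi^s$, $0\le s\le t_0$, to reach the intermediate times. ∎

**Lemma 2.** *Let $\eta>0$.*

*(a) For each smooth $\sigma:[0,1]^{d-1}\to Z$ there is $C$ such that, for every $T\ge0$, the cube is covered by the images of at most $Ce^{(\kappa+2\eta)T}$ maps $\theta$ with $\|\Phi^t\circ\sigma\circ\theta\|_2\le C$ for $0\le t\le T$.*

*(b) There are $C,\delta_0>0$ and probability measures $\mu_T$ on $Z$ such that*
$$\mu_T(\mathcal B_T(\zeta,\delta))\le C\delta^de^{-(\kappa-2\eta)T}\qquad(\zeta\in Z,\ \delta\le\delta_0,\ T\ge0).$$

*Proof.* (a) Subdivide $\sigma$ into finitely many rescaled pieces with $\|\cdot\|_r\le\delta_0$. By the definition of entropy, $Ce^{(\kappa+\eta)T}$ balls $\mathcal B_T(\zeta,\delta_0)$ cover $Z$. Apply Lemma 1 to each piece and each ball.

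(b) Put $G(\zeta)=(\zeta,\Phi^{\lfloor T\rfloor}\zeta)$. Define $\mu_T(E)$ as the $d$-dimensional volume of $G(E)$ divided by that of $G(Z)$.

If $s_i$ are the singular values of $D\Phi^{\lfloor T\rfloor}$ on $TZ$, the Jacobian of $G$ is
$$\prod_i(1+s_i^2)^{1/2}\ge\|(D\Phi^{\lfloor T\rfloor})^\wedge\|.$$
By Kozlovski's formula, $G(Z)$ has volume at least $ce^{(\kappa-\eta)T}$.

The ball $\mathcal B_0(\zeta,\delta)$ is covered by boundedly many maps $\sigma:[0,1]^d\to Z$ with $\|\sigma\|_r\le\delta$, obtained by rescaling a finite atlas. By Lemma 1, $G(\mathcal B_T(\zeta,\delta))$ is then covered by $Ce^{\eta T}$ images of the cube under $C\delta$-Lipschitz maps. Its volume is at most $C\delta^de^{\eta T}$. ∎

### D. Proof of the lower bound in Theorem 2

Fix $\tau=\min\{1,\operatorname{inj}(\mathcal M)/2\}$. At the cost of a constant factor, assume $T=J\tau$ for an integer $J\ge1$.

Let $A_i$ be the diagonal matrix of the $i$-th coordinates of the samples. Apply Proposition 1 to the $n(J+1)$ matrices $U_{j\tau}^*A_iU_{j\tau}$. For $\mu$, take the image of $\mu_T$ under $x(\zeta)=(\gamma_\zeta(j\tau))_{j=0}^J$.

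The unit state assigned to $\zeta$ satisfies
$$\langle\psi,Q_{x(\zeta)}\psi\rangle=\sum_{j=0}^JS(j\tau)\le2Th/\tau.$$
With $\beta=\eta\tau/(4h)$, inequality (1) gives $N\Gamma\ge e^{-\eta T}$. Since $\eta$ is arbitrary, it suffices to prove

$$
\Gamma\le Ch^{d/2}e^{-(\kappa-4\eta)T}.\tag{4}
$$

Fix $\zeta$, and put $\rho_j(\zeta')=d_\tau(\Phi^{j\tau}\zeta,\Phi^{j\tau}\zeta')$ for $0\le j<J$. By (2) and the Lipschitz continuity of the flow up to time $\tau$, we have $|x(\zeta)-x(\zeta')|^2\ge c\sum_j\rho_j^2$. We must therefore bound
$$\mathcal I=\int\exp\Big(-\frac bh\sum_j\rho_j^2\Big)\,d\mu_T,$$
where $b>0$ is independent of $h$ and $T$. Set $a=b\delta_0^2/(2\kappa+2)$.

*Case $hT\le a$.* Use $\sum_j\rho_j^2\ge d_T(\zeta,\zeta')^2$ and Lemma 2(b):
$$\mathcal I\le\int_0^\infty\mu_T(\mathcal B_T(\zeta,\delta))\,\frac{2b\delta}h\,e^{-b\delta^2/h}\,d\delta\le Ch^{d/2}e^{-(\kappa-2\eta)T}+e^{-b\delta_0^2/h}.$$
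The last term is at most $e^{-b\delta_0^2/2h}e^{-\kappa T}\le Ch^{d/2}e^{-\kappa T}$. This proves (4) in the first case.

*Case $hT>a$.* Partition $Z$ into $n_0$ Borel cells of $d_\tau$-diameter at most $\delta_0$. Call an index $j$ *bad* for $\zeta'$ if $\rho_j(\zeta')>\delta_0/2$. By the entropy bound for binomial sums, there is $\varepsilon>0$ with
$$\sum_{i\le\varepsilon J}\binom Jin_0^i\le e^{\eta\tau J}\qquad\text{for all }J.$$

Consider the points $\zeta'$ with at most $\varepsilon J$ bad indices. Classify them by their set of bad indices, and by the cell containing $\Phi^{j\tau}\zeta'$ for each bad $j$. There are at most $e^{\eta T}$ classes, and each has $d_T$-diameter at most $\delta_0$. By Lemma 2(b), their total measure is at most $Ce^{-(\kappa-3\eta)T}$.

At all other points the integrand is at most $\exp(-b\varepsilon J\delta_0^2/4h)$. This is at most $e^{-\kappa T}$ if $h_0$ is small. Hence $\mathcal I\le Ce^{-(\kappa-3\eta)T}$. Since $1\le(hT/a)^{d/2}\le Ch^{d/2}e^{\eta T}$, we again obtain (4). ∎

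### E. Proof of Theorem 1(b) and the upper bounds in Theorem 2

We begin with the clock. Fix a real, even Schwartz function $w$ with $\int w^2=1$ whose Fourier transform is supported in $(-\pi/2,\pi/2)$. Each function $y^iw(y)^2$ has Fourier transform supported in $(-\pi,\pi)$. Poisson summation therefore shows that, for every real $s$, the numbers $w(j-s)^2$ form a probability distribution on $\mathbb Z$ with mean $s$ and variance $\int y^2w^2$.

**Lemma 3.** *For every large integer $R$ there are a real symmetric matrix $P$ on $\mathbb C^{\mathbb Z/R}$ and unit vectors $\phi_s$, $s\in\mathbb R$, with $e^{itP}\phi_s=\phi_{s+t}$. Represent $\mathbb Z/R$ by an interval $I$ that contains all integers within distance $D$ of $s$. Then the distribution $|\phi_s(j)|^2$ on $I$ is within $CD^{-2}$ of $w(j-s)^2$ in total variation, with $C$ independent of $R$.*

*Proof.* Put $w_+(y)=e^{i\pi y/2}w(y)$. Its Fourier transform is supported in $(0,\pi)$. By Poisson summation,
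$$\tilde\phi_s(j):=\sum_{m\in\mathbb Z}w_+(j+mR-s)=\frac1R\sum_{0<k<R/2}\hat w_+(2\pi k/R)\,e^{2\pi ik(j-s)/R}.$$

Let $P$ be the circulant matrix with eigenvalue $-2\pi|k|/R$ on $e^{2\pi ikj/R}$ for $|k|\le R/2$. It is real and symmetric, and $e^{itP}\tilde\phi_s=\tilde\phi_{s+t}$. Moreover,
$$\|\tilde\phi_s1_I-w_+(\cdot-s)\|_{\ell^2(\mathbb Z)}\le2\sum_{j\notin I}|w(j-s)|\le CD^{-2}.$$
Take $\phi_s=\tilde\phi_s/\|\tilde\phi_s\|$. ∎

A *site model* is a finite list of points of $\mathcal M$, with repetitions allowed, together with a real symmetric matrix $H_0$ indexed by the list. Faithfulness of $e^{itH_0}$ is defined as for a dataset.

**Lemma 4.** *Let $\delta$ be small and $T\le\infty$. Suppose a site model with $n_0$ sites is $(O(\delta^2),T)$-faithful and has at most $m$ sites in any geodesic ball of radius $4\nu\delta$. Then an $(O(\delta^2),T)$-faithful graph propagator exists*

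*(a) on some dataset of size $2^{\nu+1}n_0$, and*

*(b) with high probability on a random sample of size $N\ge\max\{Cm\delta^{-\nu},\delta^{-d}\}$.*

*Proof.* At a site $x$, use normal coordinates and consider the $2^\nu$ balls of radius $\delta/2$ centered at the points $\delta e$, $e\in\{\pm1\}^\nu$. We assign to the site two data points from each ball, never using a point twice. In case (a) we simply choose such points.

In case (b), apply Chernoff's bound on a $\delta/8$-net. Every geodesic ball of radius $\delta/4$ then contains at least $cN\delta^\nu$ samples, except with probability $C\delta^{-\nu}e^{-cN\delta^\nu}$. This is small enough, because $N\ge\delta^{-d}$ implies $N\delta^\nu\ge N^{1/3}$. Each coordinate ball contains such a geodesic ball, and at most $2^{\nu+1}m$ of its samples are ever assigned. A greedy assignment therefore succeeds.

Split the points assigned to $x$ into two sets, each with one point in every open orthant. No hyperplane through the origin has such a set strictly on one side, so the origin lies in its convex hull. Each set thus carries probability weights $a_e$ with
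$$\sum_ea_ev_e=x+O(\delta^2),\qquad|v_e-x|=O(\delta).$$

The two vectors in $\mathbb R^N$ with entries $\sqrt{a_e}$ span a plane. Choose in it a unit vector $u_x$ orthogonal to the constant vector $\mathbf 1$. Its squared entries are a mixture of the two sets of weights.

The vectors $u_x$ have disjoint supports and form the columns of a real isometry $W$. Put $H=WH_0W^{\mathsf T}$, so that $e^{itH}W=We^{itH_0}$ and $H\mathbf 1=0$. Passing from $\psi$ to $W\psi$ replaces the mass at each site $x$ by the squared entries of $u_x$. Both bias and spread remain $O(\delta^2)$.

Finally, let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$ and $L=(\Omega\Pi+H)^2$, with $\Omega>\|H\|$. Then $L\mathbf 1=0$. The off-diagonal entries of $L$ are $-\Omega^2/N+O(\Omega)$, so they are negative for large $\Omega$. Since $\sqrt L=\Omega\Pi+H$, we have $e^{it\sqrt L}W=e^{i\Omega t}We^{itH_0}$. ∎

**The site model.** Let $T\ge1$, and let $1/\delta$ be a large integer. Suppose $\Sigma$ is a finite family of maps $\sigma:[0,1]^{d-1}\to Z$ with two properties:

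1. Every $\zeta\in Z$ equals $\Phi^s\sigma(u)$ for some $\sigma\in\Sigma$, some $u$ and some $s\in[1,2]$.
2. $\|\Phi^t\circ\sigma\|_2\le C_1$ for $0\le t\le T+4$.

For each $\sigma$ and each point $u'$ of the grid of mesh $\delta$ in the cube, take a clock of length $R=\lceil T+3\rceil/\delta+1$. Place its site $j\in\{0,\dots,R-1\}$ at $\gamma_{\sigma(u')}(j\delta)$. Let $H_0$ be the direct sum of the matrices $P/\delta$. There are $O(|\Sigma|T\delta^{-d})$ sites.

Given $\zeta=\Phi^s\sigma(u)$, write $u=\sum_ib_iu_i$ as a convex combination of the vertices of its grid cell. Take the state with component $\sqrt{b_i}\,\phi_{s/\delta}$ on the clock $(\sigma,u_i)$.

Apply Lemma 3 with $D=1/\delta$. At time $t\le T$, the distribution of $(i,j)$ is within $O(\delta^2)$ of $b_i\,w(j-(s+t)/\delta)^2$ in total variation. Under the latter distribution, $(j\delta,u_i)$ has mean $(s+t,u)$ and mean-square deviation $O(\delta^2)$. The indices $j$ outside the clock contribute $O(\delta^2)$ to its mass and to its first two centered moments.

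The map $F(s',u')=\gamma_{\sigma(u')}(s')$ is bounded and has bounded first and second derivatives on $[0,T+4]\times[0,1]^{d-1}$. Indeed, $F$ and $\partial_{s'}F$ are the two components of $\Phi^{s'}\sigma(u')$, and $\partial_{s'}^2F$ is bounded by the second fundamental form. Taylor's theorem at $(s+t,u)$ now gives $B,S\le C\delta^2$. The constant depends on $T$ only through $C_1$.

**Fixed time.** By compactness and the flow-box theorem, there is a finite family $\Sigma_0$ of smooth embeddings transverse to the flow that has property 1. Property 2 holds because $T$ is fixed.

Each map $(s,u)\mapsto\Phi^s\sigma(u)$ is an immersion. Its compact parameter box is therefore a finite union of pieces on which it is bi-Lipschitz. On each piece, the points $\Phi^{j\delta}\sigma(u')$ are $c\delta$-separated. The part of $Z$ above a ball of radius $O(\delta)$ has volume $O(\delta^\nu)$, so we may take $m=O(\delta^{\nu-d})$. Lemma 4(b) then applies with $\delta\asymp N^{-1/d}$, which proves the first assertion of Theorem 1(b).

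**Choice from the data.** Select any closed connected smooth $\nu$-manifold $\mathcal M'\supset V$ that satisfies the given tube and $C^4$ bounds. One exists, namely $\mathcal M$. Let $\pi'$ be its nearest-point projection.

On the event used above, $V$ is $\delta$-dense in $\mathcal M$. Hence $f=\pi'-\mathrm{id}$ is defined on $\mathcal M$, is bounded in $C^4$, and vanishes on $V$. The interpolation inequalities for $C^k$ norms give
$$\|f\|_{C^0}\le\delta\|f\|_{C^1}\le C\delta\|f\|_{C^0}^{3/4}.$$
Thus $\|f\|_{C^0}\le C\delta^4$, and a second interpolation gives $\|f\|_{C^2}\le C\delta^2$.

It follows that $\pi'$ embeds $\mathcal M$, and its image is all of $\mathcal M'$ by connectedness. The two metrics differ by $O(\delta^2)$ in $C^1$. By Grönwall's inequality, geodesics of the two manifolds with $O(\delta^2)$-close initial data stay $O(\delta^2)$-close on $[0,T]$.

So for each propagator on $V$, the least errors $h$ relative to $\mathcal M$ and to $\mathcal M'$ differ by $O(\delta^2)$. Choose a graph propagator and states that are optimal for $\mathcal M'$ to within $N^{-2/d}$. For $\zeta\in Z$, use the state of a nearest unit tangent vector of $\mathcal M'$. This completes the proof of Theorem 1(b).

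**Long times.** Replace each $\sigma\in\Sigma_0$ by the maps $\sigma\circ\theta$ that Lemma 2(a) provides for time $T+4$. Now $C_1$ is independent of $T$, and there are at most $C\delta^{-d}e^{(\kappa+3\eta)T}$ sites. Take $\delta$ to be a small multiple of $\sqrt h$.

Lemma 4(a) gives the upper bound for $\mathcal N(h,T)$. Lemma 4(b), with $m$ equal to the total number of sites, gives the assertion about random samples, since $d+\nu=3\nu-1$. Renaming $\eta$ completes the proof of Theorem 2. ∎

### F. Proof of Proposition 2

Let $\Delta\ge0$ be the Laplace–Beltrami operator. Fix $0<\varepsilon<1/2$ with $b(\nu-\frac12+\varepsilon)<1$. Let $E$ be the spectral subspace of $\sqrt\Delta$ for the window $|\lambda-1/h|\le h^{-1/2-\varepsilon}$.

Hörmander's bound [19] states that orthonormal eigenfunctions satisfy $\sum_{\lambda\le\lambda_j\le\lambda+1}|\varphi_j(y)|^2\le C(1+\lambda)^{\nu-1}$. Hence $\|f\|_\infty^2\le\Lambda\|f\|_{L^2(\mathsf p)}^2$ on $E$, with
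$$\dim E\le\Lambda=Ch^{-(\nu-1/2+\varepsilon)}\le CN^{1-c}.$$

Put $\mathcal Rf=N^{-1/2}(f(v_\ell))_\ell$. By [20, Theorem 1], with probability at least $1-2\Lambda e^{-cN/\Lambda}$,

$$
\tfrac12\|f\|_{L^2(\mathsf p)}^2\le\|\mathcal Rf\|^2\le\tfrac32\|f\|_{L^2(\mathsf p)}^2\qquad(f\in E).\tag{5}
$$

Define $U_t\mathcal Rf=\mathcal Re^{-it\sqrt\Delta}f$ for $f\in E$, and let $U_t$ be the identity on $(\mathcal RE)^\perp$. By (5), this group is $K$-bounded.

Let $\psi$ be the $L^2$-normalized coherent state on $\mathcal M$, with phase $\varphi(y)=\langle y-x,p\rangle+\frac i2|y-x|^2$. Put $\psi_t=e^{-it\sqrt\Delta}\psi$ and $A=h^2\Delta-1$. For a smooth amplitude $a$,
$$A(a\psi)=\big((\langle d\varphi,d\varphi\rangle-1)a+hD_1a+h^2\Delta a\big)\psi.$$
Here $D_1$ is a first-order differential operator, the pairing is bilinear, and $\langle d\varphi,d\varphi\rangle-1$ vanishes at $x$.

By induction, $A^m\psi/\psi$ is a finite sum of terms $h^ia_i$, with $a_i$ vanishing at $x$ to order at least $m-2i$. Gaussian integration gives $\|A^m\psi_t\|=\|A^m\psi\|\le C_mh^{m/2}$.

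For smooth $f$, we have $A^mf=\sum_i\binom mi(\operatorname{ad}_A^if)A^{m-i}$. The operator $\operatorname{ad}_A^if$ is $h^{2i}$ times a differential operator of order at most $i$. Elliptic regularity gives $\|(\operatorname{ad}_A^if)u\|\le Ch^i\sum_{l\le i}\|A^lu\|$. Therefore $\|A^m(f\psi_t)\|\le C_mh^{m/2}$ as well.

On $E^\perp$ we have $|A|\ge h^{1/2-\varepsilon}$. Taking $m$ large shows that the component of $f\psi_t$ in $E^\perp$ is $O(h^\infty)$ in every Sobolev norm, and hence uniformly. These estimates are uniform in $\zeta$, in $t$, and in $f$ from a bounded subset of $C^\infty$.

Apply this to $f=1$ and to the coordinates of $y-\gamma_\zeta(t)$. With (5) and $\|\mathcal Ru\|\le\|u\|_\infty$, we obtain $U_t\mathcal R\psi=\mathcal R\psi_t+O(h^\infty)$ and $\|\mathcal R\psi_t\|\ge c$, and then
$$S(t)\le C\int_{\mathcal M}|y-\gamma_\zeta(t)|^2|\psi_t(y)|^2\,dy+O(h^\infty).$$

On $E$, the operator $h\sqrt\Delta$ agrees with a fixed compactly supported smooth function of $h^2\Delta$. Egorov's theorem for coherent states ([21]; [1, Theorem 1]) therefore applies. It gives $\int f|\psi_t|^2=f(\gamma_\zeta(t))+O(h)$ for smooth $f$, uniformly in $\zeta\in Z$ and $t\le T$. Hence $S(t)=O(h)$. ∎

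### G. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* If all geodesics are closed, they have a common period $\ell$ [22]. Repeat the fixed-time construction with clocks of length $R=1/\delta$, sites $\gamma_{\sigma(u')}(j\ell\delta)$, and Hamiltonians $P/(\ell\delta)$.

The location of a site now depends only on $j$ modulo $R$. At every time we may therefore center the interval $I$ of Lemma 3 on the packet. The derivatives of $F$ are bounded for all times by periodicity, so $B,S=O(\delta^2)$ for all $t\ge0$. The bound $m=O(\delta^{\nu-d})$ is unchanged, and Lemma 4(b) applies.

Conversely, for a unitary propagator the expected position is Lipschitz in the unit vector $\psi$, uniformly in $t$. The unit sphere of $\mathbb C^N$ is compact. So if $\mathcal N(h,\infty)<\infty$ for every $h$, the curves $\gamma_\zeta$ form a totally bounded set in the supremum norm on $[0,\infty)$.

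If $\zeta_k\to\zeta$, then $\gamma_{\zeta_k}\to\gamma_\zeta$ pointwise, and total boundedness makes the convergence uniform. By (2) and time reversal, the geodesic flow is equicontinuous. Pries [23] proved that a compact surface with equicontinuous geodesic flow has all its geodesics closed. ∎

*Proof of Proposition 4.* The geodesics are $(e^{i(x_k+t\omega_k)})_{k\le\nu}$ with $|\omega|=1$. Put $J=\lfloor T\rfloor$. For $|a|\le\pi$ and $|b|\le2$, let $z_j=e^{i(a+jb)}$, and let $\langle\cdot\rangle$ denote the average over $0\le j\le J$.

The formula for a geometric sum gives
$$\langle|1-z_j|^2\rangle\ge1-|\langle z_j\rangle|^2\ge c\min\{1,J^2b^2\}.$$
We also have $a^2\le C|1-z_0|^2\le C\langle|1-z_j|^2\rangle+C\min\{1,J^2b^2\}$. Summing over the coordinates yields
$$\sum_{j=0}^J|\gamma_\zeta(j)-\gamma_{\zeta'}(j)|^2\ge c_1J\big(\operatorname{dist}(x,x')^2+\min\{1,J^2|\omega-\omega'|^2\}\big).$$

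Apply (1) as in Sec. II.D, with $\tau=1$, Liouville measure and $\beta=\nu/(c_1Jh)$. The right side of (1) is bounded below by a constant, while
$$\Gamma\le Ch^{\nu/2}\big((h/T^2)^{(\nu-1)/2}+e^{-\nu/h}\big).$$
For $T\le e^{1/h}$ this is at most $Ch^{\nu-1/2}T^{-(\nu-1)}$, which proves the lower bound.

For the upper bound, let $R=1/\delta$. Consider the vertices $\omega'$ of those cells of the lattice $(\delta/T)\mathbb Z^\nu$ that meet the unit sphere. There are $O((T/\delta)^{\nu-1})$ of them. For each, take a tensor product of $\nu$ clocks, with sites at the angles $2\pi j/R$, $j\in(\mathbb Z/R)^\nu$. Give it the Hamiltonian $\frac R{2\pi}\sum_k\omega'_kP_k$, where $P_k$ acts as $P$ on the $k$-th factor.

Given $(x,\omega)$, write $\omega=\sum_ib_i\omega^{(i)}$ as a convex combination of the vertices of its cell. Place $\sqrt{b_i}\bigotimes_k\phi_{Rx_k/2\pi}$ in the block of $\omega^{(i)}$.

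Let $t\le T$. By Lemma 3, up to an error $O(\delta^2)$ in total variation, the angles lifted to $\mathbb R^\nu$ have mean $x+t\omega$ and mean-square deviation $O(\delta^2)$. Taylor's theorem gives $B,S=O(\delta^2)$. There are $O(\delta^{-d}T^{\nu-1})$ sites, and Lemma 4(a) with $\delta\asymp\sqrt h$ finishes the proof. ∎
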